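# Convergence and quasi-optimality of neural Galerkin methods for smooth periodic solutions of the nonstationary Magneto-hydrodynamics equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a priori error estimates for the neural Galerkin (Dirac–Frenkel) approximation of smooth solutions of the Magneto-hydrodynamics equations on the two- or three-dimensional torus. Nothing is assumed about the residual, the weights or the tangent spaces along the computed trajectory. Integrals are evaluated exactly, and the advecting fields are truncated above the size of the solution. Randomly initialized tanh networks of any fixed depth converge as the width $N$ grows, if the initial error tends to zero and the regularization satisfies $N^{-1/2}\ll\varepsilon\ll1$. The main result concerns shallow networks made of moving translates of a fixed Sobolev kernel. If the density representing the solution has no zeros, as is the case for generic data, then Céa's lemma holds: a near-best regularized initial fit remains near-best on the whole time interval. The constant is independent of the width and of the regularization. A time-discrete version holds, up to a first-order time error, for every optimizer that does at least as well as a linear solve for the output layer.

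## 1 Introduction

Neural networks are now widely used as trial functions for partial differential equations. Their basis functions can move with the solution, which is attractive for flows that carry localized structures [10]. The same freedom makes the error analysis difficult, because the networks of a given size do not form a linear space.

The Magneto-hydrodynamics (MHD) equations couple an incompressible fluid to a magnetic field. Following work on the Navier–Stokes equations [3], Qiu [15] studied their approximation by a deep neural network (DNN). The convergence theorem there, [15, Theorem 2], assumes that the networks are uniformly bounded and equicontinuous. Its proof uses Galerkin equations tested with all networks of a given size. For the usual activations these test functions span a dense subspace, so only an exact solution can satisfy such equations. The test functions that are actually available are the derivatives of the network with respect to its parameters. We ask whether the resulting Galerkin method converges, and whether it is quasi-optimal like the classical one.

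This is the neural Galerkin, or Dirac–Frenkel, method [1, 4, 6]. Its main difficulty is that the test space depends on the computed solution and may degenerate, which is called tangent space collapse [16, 20]. The error bounds of [9, 20] are expressed through the residual along the computed trajectory, and do not show that this residual is small. Lubich's quasi-optimality theorem [13] has constants and a time interval that depend on the curvature of the trial manifold. For networks this curvature is unbounded. An early convergence theorem of the kind we seek is Dupont's, for moving finite elements in one dimension [7].

We prove the following results for smooth periodic solutions, with exact integration and truncated advecting fields.

* Regularized, randomly initialized tanh networks of any fixed depth converge in $L^\infty(0,T;H^1)$, with all parameters evolving, if the initial error tends to zero and $N^{-1/2}\ll\varepsilon\ll1$ (Theorem 1).
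* For networks of moving translates of a fixed Sobolev kernel, the regularized error at any time is at most a constant times its initial value. This requires a condition on the exact solution, which holds for generic data. There is no overparametrization or random initialization, and no lower bound on the regularization or on the distances between neurons. Céa's lemma and the optimal rate follow (Theorems 2 and 3).
* For the same networks and generic data, the estimate survives time discretization without global optimization and without any relation between the time step and the width (Theorem 4).

We know of no earlier quasi-optimality theorem for a neural Galerkin method with a constant independent of the width.

The main idea is that accuracy prevents collapse. Write the exact solution as a continuous superposition of neurons with a density $\rho$. If $\rho$ has no zeros, the time derivative of the solution is obtained by reweighting these neurons. The same reweighting, applied to any network, gives a tangent vector whose error is bounded by the error of that network. For MHD the density has $2d$ components and depends on only $d+1$ variables, so generically it has no zeros.

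Propagating quadrature errors in negative Sobolev norms is classical for particle methods [17], and reweighting and transport of neurons are used in [5]. Here they provide only a comparison vector, which the computed neurons need not follow. Theorem 1 uses the familiar stability of wide random networks [12].

Section 2 introduces the equations and the networks. Section 3 contains the basic estimate and the convergence of deep networks. Section 4 treats quasi-optimality, rates and stability.

## 2 Preliminaries

### 2.1 The Magneto-hydrodynamics equations

Let $\Omega=(\mathbb R/\mathbb Z)^d$ with $d\in\{2,3\}$, and let $\nu,\mu,S>0$. For a smooth force $f$ we consider
$$
\begin{aligned}
\partial_tu-\nu\Delta u+(u\cdot\nabla)u+SB\times\operatorname{curl}B+\nabla p&=f,\\
\partial_tB+\mu\operatorname{curl}\operatorname{curl}B-\operatorname{curl}(u\times B)&=0,\\
\operatorname{div}u=\operatorname{div}B&=0.
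\end{aligned}\tag{1}
$$
Throughout, $U=(u,B)$ is a smooth solution on $\Omega\times[0,T]$, with values in $\mathbb R^{2d}$. Let $\mathcal O$ be the set of smooth divergence-free initial data for which such a solution exists. This set is open in the $C^\infty$ topology, and the solution depends smoothly on the data. For $d=2$ it contains all smooth divergence-free data [18].

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. With $D=\operatorname{diag}(\nu I_d,\mu I_d)$, put
$$
a(V,W)=\int_\Omega D\nabla V:\nabla W\,dx,\qquad (V,W)_1=(V,W)+a(V,W).
$$
The corresponding norm $\|\cdot\|_1$ is equivalent to the $H^1$ norm. Define the bilinear term
$$
\mathcal N\big((v,H),(u,B)\big)=\big((v\cdot\nabla)u-S(H\cdot\nabla)B,\ (v\cdot\nabla)B-(H\cdot\nabla)u\big).
$$
Fix $R\ge1+\max|U|$, and let $\kappa$ be the nearest-point projection of $\mathbb R^{2d}$ onto the closed ball of radius $R$. Let $\mathbb P$ be the Leray projection, applied to both fields, and set
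$$
G(t,V)=\mathbb P\big[(f,0)-\mathcal N(\kappa(V),V)\big],\qquad F(t,V)=D\Delta V+G(t,V).
$$
Here $V$ need not be divergence-free. By (1), $\partial_tU=F(t,U)$. Moreover,
$$
\mathcal N(\kappa(V),V)-\mathcal N(U,U)=\mathcal N(\kappa(V),V-U)+\mathcal N(\kappa(V)-U,U).
$$
Since $|\kappa(V)|\le R$ and $|\kappa(V)-U|\le|V-U|$, we obtain
$$
\|G(t,V)-G(t,U(t))\|\le C\|V-U(t)\|_1\qquad\text{for all }V\in H^1. \tag{2}
$$
The constant depends only on $\nu,\mu,S,R$ and $\max|\nabla U|$. The truncation is used only for (2). Theorem 3 gives conditions under which it is never active.

### 2.2 Neural networks

We use two classes of networks $U_\theta:\Omega\to\mathbb R^{2d}$. In both, the velocity and the magnetic field share their hidden neurons. The output weights are $c=(c_1,\dots,c_N)$ with $c_i\in\mathbb R^{2d}$, and $|\cdot|$ denotes the Euclidean norm.

**Deep networks.** Let $e(x)=(\cos2\pi x_j,\sin2\pi x_j)_{j=1}^d$. For a fixed number $L\ge1$ of hidden layers of width $N$, put
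$$
\begin{gathered}
z^1=W^1e(x)+q^1,\qquad h^l=\tanh z^l,\qquad z^{l+1}=N^{-1/2}W^{l+1}h^l+q^{l+1},\\
U_\theta=N^{-1/2}\sum_{i=1}^Nc_ih^L_i.
\end{gathered}\tag{3}
$$
The parameter $\theta$ consists of $c$ and all $W^l,q^l$.

**Kernel networks.** Fix an integer $m\ge5$ and a real kernel $\varphi$ whose Fourier coefficients satisfy
$$
C^{-1}(1+|k|)^{-m}\le|\widehat\varphi(k)|\le C(1+|k|)^{-m},\qquad k\in\mathbb Z^d. \tag{4}
$$
Then $\varphi\in H^3(\Omega)$. Examples are periodized Wendland functions of sufficiently high order [19] and the Matérn kernel, given by $\widehat\varphi(k)=(1+4\pi^2|k|^2)^{-m/2}$. For a fixed output bias $\beta\in\mathbb R^{2d}$, possibly zero, put
$$
U_\theta(x)=\beta+\sum_{i=1}^Nc_i\varphi(x-y_i),\qquad\theta=(c,y). \tag{5}
$$

**The method.** In both cases $\theta\mapsto U_\theta$ is $C^1$ with values in $H^2$. Let $J(\theta)$ be its derivative. We regularize with $\Lambda=\varepsilon I$ for (3). For (5) we take $\Lambda=\operatorname{diag}(\varepsilon_1I,\varepsilon_2I)$, where $\varepsilon_1\ge0$ acts on $c$ and $\varepsilon_2\ge0$ acts on $y$.

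A *neural Galerkin solution* is an absolutely continuous curve $\theta(t)$ whose velocity minimizes, for almost every $t$, the loss
$$
\eta\longmapsto\|J(\theta)\eta-F(t,U_\theta)\|^2+|\Lambda\eta|^2.
$$
Equivalently, for all parameter directions $\xi$,
$$
(\partial_tU_\theta,J\xi)+a(U_\theta,J\xi)+\Lambda\dot\theta\cdot\Lambda\xi=(G(t,U_\theta),J\xi). \tag{6}
$$
For $\Lambda=0$ this is the unregularized Dirac–Frenkel principle.

Constants denoted by $C$ never depend on $N$, $\Lambda$, the network parameters or the time step.

## 3 Convergence of DNN

### 3.1 A comparison estimate

The following estimate involves the approximation of the exact derivative $\partial_tU$ by tangent vectors. It does not involve the residual of the computed solution.

**Lemma 1.** *Let $\theta$ be a neural Galerkin solution and $E=U_\theta-U$. For almost every $t$ and every parameter direction $\eta$, with $Z=J(\theta)\eta-\partial_tU$,*
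$$
\frac d{dt}\|E\|_1^2+\|\partial_tE\|^2+|\Lambda\dot\theta|^2\le C\|E\|_1^2+\|Z\|^2+2(E,Z)_1+|\Lambda\eta|^2. \tag{7}
$$
*If $\Lambda$ is invertible, every $\theta(0)$ gives a unique solution on $[0,T]$.*

*Proof.* Take $\xi=\dot\theta-\eta$ in (6), so that $X:=J\xi=\partial_tE-Z$. Subtract the equation for $U$ and add $(E,X)$ to both sides. This gives
$$
(\partial_tE,X)+(E,X)_1+\Lambda\dot\theta\cdot\Lambda\xi=(\Gamma,X),
$$
where $\Gamma=G(t,U_\theta)-G(t,U)+E$. We have
$$
\begin{aligned}
2(\partial_tE,X)&=\|\partial_tE\|^2-\|Z\|^2+\|X\|^2,\\
2(E,X)_1&=\tfrac d{dt}\|E\|_1^2-2(E,Z)_1,\\
2\Lambda\dot\theta\cdot\Lambda\xi&\ge|\Lambda\dot\theta|^2-|\Lambda\eta|^2,\\
2(\Gamma,X)&\le\|\Gamma\|^2+\|X\|^2.
\end{aligned}
$$
By (2), $\|\Gamma\|\le C\|E\|_1$, and (7) follows.

For invertible $\Lambda$, equation (6) reads $\dot\theta=(J^*J+\Lambda^2)^{-1}J^*F(t,U_\theta)$. The right side is locally Lipschitz in $\theta$. Taking $\eta=0$ in (7) and using Grönwall's inequality bounds $\int|\dot\theta|^2dt$, which excludes blow-up. ∎

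When $\Lambda$ is singular we do not claim existence. Our estimates then hold for every solution, for as long as it exists.

### 3.2 Convergence of deep networks to the solution

In this subsection the entries of $W^l$ and $q^l$ are independent standard Gaussians at $t=0$.

**Lemma 2.** *Let $r_N=o(\sqrt N)$, let $V\in H^1(\Omega)$ be scalar, and let $\delta>0$. There is $M$ such that, with probability tending to one, some $\gamma\in\mathbb R^N$ with $|\gamma|\le M$ satisfies*
$$
\Big\|N^{-1/2}\sum_i\gamma_i\tilde h_i^L-V\Big\|_{H^1}\le\delta
$$
*for all neurons $\tilde h^L$ obtained by moving the hidden parameters a Euclidean distance of at most $r_N$.*

*Proof.* All operators and measures in this proof are taken on the Hilbert space $H^1$. We write $\mathcal W_2$ for the quadratic Wasserstein distance. The map $z\mapsto\tanh z$ is continuous on $H^1$, and $\|\tanh z\|_{H^1}\le\|z\|_{H^1}$.

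*Step 1.* We show by induction that the empirical measure of $(z^l_i)_{i\le N}$ converges in $\mathcal W_2$, in probability, to a centered Gaussian measure $\pi_l$. For $l=1$ this is the law of large numbers.

Suppose it holds for $l$. Then the empirical measure of the $h_i^l$ also converges in $\mathcal W_2$. Therefore
$$
Q_N^l:=\frac1N\sum_ih_i^l\otimes h_i^l\longrightarrow Q^l:=\int\tanh z\otimes\tanh z\,d\pi_l(z)
$$
in trace norm. Conditionally on the earlier layers, the $z_i^{l+1}$ are independent centered Gaussians with covariance $Q_N^l+1\otimes1$. By the Powers–Størmer inequality [14], centered Gaussians with covariances $Q,Q'$ can be coupled with mean squared distance
$$
\|Q^{1/2}-Q'^{1/2}\|_{\rm HS}^2\le\|Q-Q'\|_{\rm tr}.
$$
Couple the $z_i^{l+1}$ in this way with independent Gaussians of covariance $Q^l+1\otimes1$. The law of large numbers then completes the induction.

*Step 2.* Each $Q^l$ is injective. Indeed, $Q^lr=0$ implies that $r$ is orthogonal to $\tanh z$ for every $z$ in the support of $\pi_l$.

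For $l=1$ these functions span a dense subspace of $H^1$. This is because $e$ is an embedding, and shallow tanh networks approximate smooth functions in $C^1$ on compact sets [11].

If $Q^l$ is injective, then $\pi_{l+1}$ has full support. The functions $\tanh z$ then include every smooth function bounded by $1/2$, so $Q^{l+1}$ is injective.

Thus $Q^L$ has dense range. Choose $r$ with $\|Q^Lr-V\|_{H^1}\le\delta/2$, and put $\gamma_i=N^{-1/2}(h_i^L,r)_{H^1}$. Then
$$
|\gamma|^2=(Q^L_Nr,r)_{H^1}\to(Q^Lr,r)_{H^1},\qquad N^{-1/2}\sum_i\gamma_ih_i^L=Q_N^Lr\to Q^Lr.
$$

*Step 3.* Write $\|z\|_N^2=N^{-1}\sum_i\|z_i\|_{H^1}^2$. By the Cauchy–Schwarz inequality, it remains to prove that $\|\tilde h^L-h^L\|_N\to0$ in probability, uniformly over the perturbations. Passing to subsequences, we may assume that the limits in Step 1 hold almost surely. We may also assume $\|W^l\|_{\rm op}\le3\sqrt N$ for large $N$, since this fails with exponentially small probability.

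Take any sequence of admissible perturbations. Clearly $\|\tilde z^1-z^1\|_N\to0$. If $\|\tilde z^l-z^l\|_N\to0$, the empirical measures of the pairs $(z_i^l,\tilde z_i^l)$ converge in $\mathcal W_2$ to a measure on the diagonal. The function $\|\tanh z-\tanh\tilde z\|_{H^1}^2$ is continuous with at most quadratic growth, so $\|\tilde h^l-h^l\|_N\to0$. Finally,
$$
\|\tilde z^{l+1}-z^{l+1}\|_N\le3\|\tilde h^l-h^l\|_N+\frac{r_N}{\sqrt N}\big(\|\tilde h^l\|_N+1\big)\to0.
$$
Induction on $l$ finishes the proof. ∎

**Theorem 1.** *Consider the networks (3) with Gaussian initial hidden parameters. Assume that $\varepsilon_N>0$, $\varepsilon_N\to0$ and $N\varepsilon_N^2\to\infty$. Choose the initial output weights so that $\|U_{\theta(0)}-U(0)\|_1\to0$ in probability. Then the neural Galerkin solution exists on $[0,T]$, and*
$$
\sup_{t\le T}\|U_\theta-U\|_1^2+\int_0^T\|\partial_t(U_\theta-U)\|^2dt\longrightarrow0\quad\text{in probability}.
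$$

By Lemma 2, the least-squares fit of the output weights in $\|\cdot\|_1$ is an admissible initial choice.

*Proof.* Set
$$
\delta_N=\sup_{t\le T}\ \sup_{|\vartheta-\theta(0)|\le1/\varepsilon_N}\ \inf_\eta\Big(\|J(\vartheta)\eta-\partial_tU(t)\|_1^2+\varepsilon_N^2|\eta|^2\Big).
$$
The set $\{\partial_tU(t):t\le T\}$ is compact in $H^1$. Apply Lemma 2 with $r_N=1/\varepsilon_N$ to the components of a finite net of this set, and use directions $\eta$ that change only $c$. Since $\varepsilon_N\to0$, we obtain $\delta_N\to0$ in probability.

Up to the first time at which $|\theta(t)-\theta(0)|=1/\varepsilon_N$, inequality (7) and Grönwall's inequality give
$$
\|E(t)\|_1^2+\int_0^t\big(\|\partial_sE\|^2+\varepsilon_N^2|\dot\theta|^2\big)ds\le C\big(\|E(0)\|_1^2+\delta_N\big).
$$
In particular, $\varepsilon_N^2|\theta(t)-\theta(0)|^2\le CT(\|E(0)\|_1^2+\delta_N)$. With probability tending to one the right side is less than one. On that event the exit time is never reached, and the estimate holds on $[0,T]$. ∎

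## 4 Convergence rates and stability of kernel networks

The proof of Theorem 1 relies on a bound for the motion of the parameters. For the networks (5) we need no bound on the motion of the centers.

Let $\mathcal K$ denote convolution with $\varphi$. By (4), it is an isomorphism from $H^{s-m}$ onto $H^s$ for every $s$. Define
$$
\rho=\mathcal K^{-1}(U-\beta),\qquad\rho_\theta=\sum_ic_i\delta_{y_i}.
$$
The density $\rho$ is smooth, and $U_\theta-U=\mathcal K(\rho_\theta-\rho)$. We measure the error by
$$
\mathcal E(\theta,t)=\big(\|U_\theta-U(t)\|_1^2+\varepsilon_1^2|c|^2\big)^{1/2}.
$$
Its square is the usual ridge regression objective. For $\varepsilon_1=0$, $\mathcal E$ is just the $H^1$ error.

**Lemma 3.** *Let $A$ be a smooth field of $2d\times2d$ matrices and $b$ a smooth vector field on $\Omega$. Assume that $b=0$ or that $\varphi$ is the Matérn kernel. Define*
$$
\mathcal M_{A,b}V=\mathcal K\big[A\,\mathcal K^{-1}V-\operatorname{div}(\mathcal K^{-1}V\otimes b)\big].
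$$
*For every network (5), the direction $\eta=(A(y_i)c_i,\,b(y_i))_{i\le N}$ satisfies*
$$
J(\theta)\eta=\mathcal M_{A,b}(U_\theta-\beta). \tag{8}
$$
*Moreover, $\mathcal M_{A,0}$ is bounded on $H^1$, and for $V\in H^2$,*
$$
\|\mathcal M_{A,b}V\|\le C\|V\|_1,\qquad|(V,\mathcal M_{A,b}V)_1|\le C\|V\|_1^2. \tag{9}
$$
*The constants depend only on $\varphi,\nu,\mu$ and on bounds for $A$, $b$ and finitely many of their derivatives.*

*Proof.* Both sides of (8) equal
$$
\sum_i\big[A(y_i)c_i\,\varphi(x-y_i)-c_i\,b(y_i)\cdot\nabla\varphi(x-y_i)\big].
$$
Multiplication by $A$ is bounded on $H^{1-m}$. Hence $\mathcal M_{A,0}$ is bounded on $H^1$, which proves (9) for $b=0$.

For the Matérn kernel,
$$
\Big|\frac{\widehat\varphi(k)}{\widehat\varphi(l)}-1\Big|\le C\,\frac{(1+|k-l|)^{m+1}}{1+|l|}.
$$
This follows from the mean value theorem when $|k-l|\le(1+|l|)/2$, and from (4) otherwise. The operator $\mathcal R_j=\mathcal Kb_j\mathcal K^{-1}-b_j$ has the Fourier matrix $\widehat{b_j}(k-l)\big(\widehat\varphi(k)/\widehat\varphi(l)-1\big)$. By Young's inequality it maps $H^1$ boundedly into $H^2$. Now
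$$
\mathcal M_{0,b}V=-\sum_j\partial_j(b_jV)-\sum_j\partial_j\mathcal R_jV.
$$
The second sum is bounded on $H^1$. The first maps $H^1$ into $L^2$, and integration by parts bounds its $(\cdot,\cdot)_1$ product with $V$ by $C\|b\|_{C^2}\|V\|_1^2$. ∎

**Theorem 2.** *Assume that the density of the exact solution satisfies*
$$
\partial_t\rho+\operatorname{div}(\rho\otimes b)=A\rho\quad\text{in }\Omega\times[0,T] \tag{10}
$$
*for some smooth $A$ and $b$, where either $b=0$ or $\varphi$ is the Matérn kernel. Then, for all $N$, all $\varepsilon_1,\varepsilon_2\ge0$ and all $\theta(0)$, every neural Galerkin solution of the form (5) satisfies, for $t\le T$ in its interval of existence,*
$$
\mathcal E(\theta(t),t)^2+\int_0^t\|\partial_s(U_\theta-U)\|^2ds\le C\Big(\mathcal E(\theta(0),0)^2+\varepsilon_2^2N\|b\|_{L^\infty}^2\Big). \tag{11}
$$
*The constant depends only on $T$, $\|A\|_{L^\infty}$ and the constants in (2) and (9).*

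The method does not use $A$ or $b$. They occur only in the proof.

*Proof.* Equation (10) says that $\partial_tU=\mathcal M_{A,b}(U-\beta)$. At each time choose $\eta$ as in Lemma 3. By (8),
$$
Z=J(\theta)\eta-\partial_tU=\mathcal M_{A,b}E.
$$
Hence (9) gives $\|Z\|^2+2(E,Z)_1\le C\|E\|_1^2$. Also,
$$
|\Lambda\eta|^2\le C\varepsilon_1^2|c|^2+\varepsilon_2^2N\|b\|_{L^\infty}^2,\qquad\frac d{dt}\varepsilon_1^2|c|^2\le|\Lambda\dot\theta|^2+\varepsilon_1^2|c|^2.
$$
Inserting these bounds in (7) yields
$$
\frac d{dt}\mathcal E^2+\|\partial_tE\|^2\le C\mathcal E^2+\varepsilon_2^2N\|b\|_{L^\infty}^2.
$$
Grönwall's inequality proves (11). ∎

We call $U$ *nondegenerate* if the vector $\rho(x,t)$ is nonzero at every point of $\Omega\times[0,T]$. In that case (10) holds with
$$
b=0,\qquad A=\frac{\partial_t\rho\,\rho^{\mathsf T}}{|\rho|^2}. \tag{12}
$$

**Lemma 4.**

*(a) Every smooth solution is nondegenerate for all biases $\beta$ outside a compact set of measure zero.*

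*(b) For every fixed $\beta$, including $\beta=0$, the data of nondegenerate solutions form an open and dense subset of $\mathcal O$.*

*Proof.* (a) We have $\rho=\mathcal K^{-1}U-\beta/\widehat\varphi(0)$. The excluded biases form the image of $\Omega\times[0,T]$ under the smooth map $\widehat\varphi(0)\mathcal K^{-1}U$. This image is compact, and it has measure zero because $d+1<2d$.

(b) Openness follows from continuous dependence. For density, let $V$ solve the linearized equation
$$
\partial_tV=D\Delta V-\mathbb P\big[\mathcal N(U,V)+\mathcal N(V,U)\big]
$$
with smooth divergence-free data $V_0$. We claim that for every $(x_0,t_0)$ the map $V_0\mapsto(\mathcal K^{-1}V)(x_0,t_0)$ is onto $\mathbb R^{2d}$.

Otherwise its range is orthogonal to some $\zeta\ne0$. On divergence-free fields, the functional $W\mapsto\zeta\cdot(\mathcal K^{-1}W)(x_0)$ is represented by a divergence-free distribution $r$. Testing with constants shows that $r\ne0$. This is already a contradiction if $t_0=0$.

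If $t_0>0$, solve the adjoint equation backward in time from $r$ at $t_0$. The solution is smooth for $t<t_0$ and continuous up to $t_0$ in a negative Sobolev space. By duality it vanishes at $t=0$. Now recall backward uniqueness [2]: a smooth field satisfying $\|\partial_sW-D\Delta W\|\le C\|W\|_1$ on an interval vanishes identically if it vanishes at the right endpoint. Applied in the variable $s=t_0-t$, this shows that the adjoint solution is zero for $t<t_0$. Hence $r=0$, a contradiction. The claim is proved.

By compactness of $\Omega\times[0,T]$, a single finite-dimensional space $X$ of data $V_0$ gives surjectivity at all points. For small $V_0\in X$, let $\rho^{V_0}$ be the density of the solution with data $U(0)+V_0$. The map $(V_0,x,t)\mapsto\rho^{V_0}(x,t)$ is a submersion in $V_0$ near $V_0=0$. Its zero set is therefore a manifold, possibly with boundary, of dimension
$$
\dim X+d+1-2d<\dim X.
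$$
The projection of this manifold to $X$ has measure zero. Thus almost every small $V_0\in X$ gives a nondegenerate solution. ∎

We can now state the main result. Put $\alpha=(m-1)/d$.

**Theorem 3.** *Let $U$ be nondegenerate. Let $\theta$ be a neural Galerkin solution of the form (5), with arbitrary $N$ and $\varepsilon_1,\varepsilon_2\ge0$, and put $\mathcal E_0=\mathcal E(\theta(0),0)$. The following statements hold for $t\le T$ in its interval of existence, which is all of $[0,T]$ if $\varepsilon_1,\varepsilon_2>0$. Infima are taken over all networks (5) of width $N$.*

*(i) Stability and Céa's lemma. We have $\mathcal E(\theta(t),t)\le C\mathcal E_0$. If $\mathcal E_0\le K\inf_\vartheta\mathcal E(\vartheta,0)$, then*
$$
\mathcal E(\theta(t),t)\le CK\inf_\vartheta\mathcal E(\vartheta,t). \tag{13}
$$

*(ii) Absence of collapse. Every smooth field $V$ lies within $H^1$ distance $C_V\mathcal E_0$ of the range of $J(\theta(t))$.*

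*(iii) Optimal rate. If $\varepsilon_1\le N^{1/2-\alpha}$, an explicit choice of $\theta(0)$ gives*
$$
\|U_{\theta(t)}-U(t)\|_1\le CN^{-\alpha}\le C'\inf_\vartheta\|U_\vartheta-U(t)\|_1.
$$

*(iv) Removal of the truncation. There is $C_0$ such that $|U_\theta|\le R$ whenever $\mathcal E_0\le1/C_0$ and $\varepsilon_1\ge C_0\sqrt N\,\mathcal E_0^4$. In that case $\theta$ also solves the method without truncation.*

*All constants are independent of $N$, $\varepsilon_1$, $\varepsilon_2$, $t$ and $\theta(0)$.*

*Proof.* (i) The first bound is Theorem 2 with (12). For the second, put
$$
A_t=\frac{\rho(0)\,\rho(t)^{\mathsf T}}{|\rho(t)|^2}.
$$
These matrices are smooth, uniformly in $t$, and $A_t\rho(t)=\rho(0)$. Given any $\vartheta=(c,y)$, define $\vartheta'=(A_t(y_i)c_i,y_i)_{i\le N}$. Then
$$
U_{\vartheta'}-U(0)=\mathcal M_{A_t,0}\big(U_\vartheta-U(t)\big).
$$
Lemma 3 gives $\mathcal E(\vartheta',0)\le C\mathcal E(\vartheta,t)$. Hence $\inf\mathcal E(\cdot,0)\le C\inf\mathcal E(\cdot,t)$, which proves (13).

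(ii) Take $A=(\mathcal K^{-1}V)\rho(t)^{\mathsf T}/|\rho(t)|^2$. Then $V=\mathcal M_{A,0}(U(t)-\beta)$. The tangent vector $\mathcal M_{A,0}(U_\theta-\beta)$ differs from $V$ by $\mathcal M_{A,0}E$. The claim follows from Lemma 3 and (i).

(iii) Let $I_h$ be continuous Lagrange interpolation of degree $m-2$ in each variable on a grid of cubes of side $h$. Denote its nodes by $y_i$ and its basis functions by $\ell_i$. Set $c_i=\int\rho(0)\ell_i\,dx$. For $g\in H^{m-1}$, the standard interpolation estimate gives
$$
|\langle\rho(0)-\rho_\theta,g\rangle|=|(\rho(0),g-I_hg)|\le Ch^{m-1}\|\rho(0)\|\,\|g\|_{H^{m-1}}.
$$
Therefore
$$
\|U_\theta-U(0)\|_1\le Ch^{m-1}\|\rho(0)\|,\qquad|c|\le Ch^{d/2}\|\rho(0)\|. \tag{14}
$$
Take $h\asymp N^{-1/d}$ with at most $N$ nodes, and give the remaining neurons zero weight. For the finitely many $N$ too small for such a grid, take $c=0$. Then $\mathcal E_0\le CN^{-\alpha}$, and (i) gives the upper bound.

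For the lower bound, take any $\vartheta$ and divide $\Omega$ into $n^d$ equal cubes, where $2N\le n^d\le CN$. At least half of the open cubes contain no center. Let $\chi$ be the sum of rescaled copies of a fixed nonnegative bump function on these cubes, and put $g=\chi\rho(t)$. Then
$$
\langle\rho(t)-\rho_\vartheta,g\rangle=\int\chi|\rho(t)|^2dx\ge C^{-1},\qquad\|g\|_{H^{m-1}}\le Cn^{m-1}.
$$
Hence $\|U_\vartheta-U(t)\|_1\ge C^{-1}N^{-\alpha}$.

(iv) Since $\varphi\in H^3$, part (i) gives
$$
\|E\|_{H^3}\le C\Big(1+\sum_i|c_i|\Big)\le C\big(1+\sqrt N\,\mathcal E_0/\varepsilon_1\big).
$$
By Agmon's inequality in dimension $d\le3$,
$$
\|E\|_{L^\infty}^4\le C\|E\|_1^3\|E\|_{H^3}\le C\big(\mathcal E_0^3+\sqrt N\,\mathcal E_0^4/\varepsilon_1\big).
$$
This is at most one if $C_0$ is large enough. ∎

With the initial choice in (iii), the untruncated method is therefore quasi-optimal for large $N$, for every $\varepsilon_2>0$, throughout the range $CN^{1/2-4\alpha}\le\varepsilon_1\le N^{1/2-\alpha}$.

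We turn to time discretization, in which the network is retrained at each step on a loss of Ritz type [8]. Let $t_n=n\tau$, $\theta^n=(c^n,y^n)$ and $U^n=U_{\theta^n}$. The semi-implicit Euler loss is
$$
I_n(\theta)=\frac{\|U_\theta-U^n\|^2+\varepsilon_1^2|c-c^n|^2}{\tau}+a(U_\theta,U_\theta)-2\big(G(t_n,U^n),U_\theta\big).
$$
It is not convex, and we do not assume that it is minimized. We require only
$$
I_n(\theta^{n+1})\le\min_cI_n(c,y^n). \tag{15}
$$
The minimum on the right is found by solving a linear system. Thus (15) can always be achieved and checked, also when $\varepsilon_1=0$. The centers may jump arbitrarily far in one step.

**Theorem 4.** *Let $U$ be nondegenerate, $\varepsilon_1\ge0$ and $0<\tau\le1/4$. Every sequence of networks (5) satisfying (15) obeys*
$$
\max_{t_n\le T}\mathcal E(\theta^n,t_n)\le C\big(\mathcal E(\theta^0,0)+\tau\big).
$$
*In particular, if $\mathcal E(\theta^0,0)\le K\inf_\vartheta\mathcal E(\vartheta,0)$, then*
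$$
\mathcal E(\theta^n,t_n)\le C\big(K\inf_\vartheta\mathcal E(\vartheta,t_n)+\tau\big).
$$

*Proof.* Write $E^n=U^n-U(t_n)$ and $Y_n=\mathcal E(\theta^n,t_n)^2$. Set
$$
\Gamma^n=G(t_n,U^n)+D\Delta U(t_{n+1})-\frac{U(t_{n+1})-U(t_n)}\tau.
$$
By (2) and the smoothness of $U$, we have $\|\Gamma^n\|\le C(\|E^n\|_1+\tau)$.

In terms of $E=U_\theta-U(t_{n+1})$, the loss $I_n$ equals, up to a constant independent of $\theta$,
$$
\widetilde I_n(\theta)=\frac{\|E-E^n\|^2+\varepsilon_1^2|c-c^n|^2}{\tau}+a(E,E)-2(\Gamma^n,E-E^n).
$$
Consider the competitor with centers $y^n$ and weights $c_i^n+\tau A_n(y_i^n)c_i^n$, where
$$
A_n=\frac{\big(\rho(t_{n+1})-\rho(t_n)\big)\rho(t_n)^{\mathsf T}}{\tau\,|\rho(t_n)|^2}.
$$
The matrices $A_n$ are smooth, uniformly in $n$ and $\tau$. The error of this competitor is exactly $E^n+\tau\mathcal M_{A_n,0}E^n$. Lemma 3 and (15) therefore give
$$
\widetilde I_n(\theta^{n+1})\le a(E^n,E^n)+C\tau(Y_n+\tau^2).
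$$
Applying Young's inequality to the term containing $\Gamma^n$, we obtain
$$
\frac{\|E^{n+1}-E^n\|^2+\varepsilon_1^2|c^{n+1}-c^n|^2}{2\tau}+a(E^{n+1},E^{n+1})\le a(E^n,E^n)+C\tau(Y_n+\tau^2).
$$
For $\tau\le1/4$, every Hilbert norm satisfies
$$
|v|^2\le(1+4\tau)|w|^2+\frac{|v-w|^2}{2\tau}.
$$
Use this with $v=(E^{n+1},\varepsilon_1c^{n+1})$ and $w=(E^n,\varepsilon_1c^n)$, taking the $L^2$ norm in the first component. It follows that $Y_{n+1}\le(1+C\tau)Y_n+C\tau^3$, and iteration proves the first claim. The second follows from the comparison of infima in the proof of Theorem 3(i). ∎

**Remark 1 (a condition on the solution is needed).** Suppose that $U(0)=\beta$ and that the force makes $U(T)\ne\beta$. Start with $c=0$ and all centers equal, and take $\varepsilon_1,\varepsilon_2>0$. Then $\mathcal E_0=0$. By uniqueness and permutation symmetry, the neurons remain identical, so $U_\theta(T)$ is a network with one neuron. Such networks form a closed set in $H^1$ whose only smooth member is $\beta$. The error at time $T$ is therefore bounded below independently of $N$.

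**Remark 2 (the gain from moving centers).** The transport term in (10) gives estimates that no fixed linear space can match. Take $\beta=0$, $T=1$ and the Matérn kernel with even $m$. Let $V\ne0$ be a smooth, compactly supported, divergence-free field on $\mathbb R^d$. For small $\lambda>0$, choose the force so that the periodization of
$$
u(x,t)=\lambda V\big((x-te_1)/\lambda\big),\qquad B=0,
$$
solves (1). Then (10) holds with $A=0$ and $b=e_1$. Since $U$ and $\nabla U$ are bounded uniformly in $\lambda$, so is the constant in (11).

The density $\rho=(1-\Delta)^{m/2}U$ is supported in a ball of radius $C\lambda$, and
$$
\|\rho\|\le C\lambda^{1-m+d/2},\qquad\|U\|_1\asymp\lambda^{d/2}.
$$
In (14) only the cubes meeting this ball need neurons. We may thus take $h\asymp\lambda N^{-1/d}$ once $N$ exceeds a fixed constant. For sufficiently small $\varepsilon_1,\varepsilon_2>0$, the relative $H^1$ error is then at most $CN^{-\alpha}$ on $[0,1]$, uniformly in $\lambda$.

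In contrast, the solution passes through $n\asymp1/\lambda$ states with disjoint supports. Every linear space of dimension at most $n/2$ has relative error at least $1/\sqrt2$ for one of them.

**Remark 3 (scope).** Theorems 2–4 use the uniqueness of the density representing a given field. They do not cover trainable kernel widths or the deep networks (3), for which we prove only Theorem 1. Walls and quadrature errors are not treated. The constants may deteriorate as $\nu$ or $\mu$ tends to zero and, in Theorems 3 and 4, as $\min|\rho|$ tends to zero.

## References

1. W. Anderson, M. Farazmand, Evolution of nonlinear reduced-order solutions for PDEs with conserved quantities. SIAM J. Sci. Comput. 44 (2022).
2. C. Bardos, L. Tartar, Sur l'unicité rétrograde des équations paraboliques et quelques questions voisines. Arch. Ration. Mech. Anal. 50 (1973).
3. A. Biswas, J. Tian, S. Ulusoy, Error estimates for deep learning methods in fluid dynamics. Numer. Math. 151 (2022).
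4. J. Bruna, B. Peherstorfer, E. Vanden-Eijnden, Neural Galerkin schemes with active learning for high-dimensional evolution equations. J. Comput. Phys. 496 (2024).
5. L. Chizat, Sparse optimization on measures with over-parameterized gradient descent. Math. Program. 194 (2022).
6. Y. Du, T. A. Zaki, Evolutional deep neural network. Phys. Rev. E 104 (2021).
7. T. Dupont, Mesh modification for evolution equations. Math. Comp. 39 (1982).
8. W. E, B. Yu, The deep Ritz method: a deep learning-based numerical algorithm for solving variational problems. Commun. Math. Stat. 6 (2018).
9. M. Feischl, C. Lasser, C. Lubich, J. Nick, Regularized dynamical parametric approximation. arXiv:2403.19234.
10. J. S. Hesthaven, B. Peherstorfer, B. Unger, Nonlinear model reduction for transport-dominated problems. arXiv:2602.01397.
11. K. Hornik, Approximation capabilities of multilayer feedforward networks. Neural Networks 4 (1991).
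12. A. Jacot, F. Gabriel, C. Hongler, Neural tangent kernel: convergence and generalization in neural networks. Adv. Neural Inf. Process. Syst. 31 (2018).
13. C. Lubich, On variational approximations in quantum molecular dynamics. Math. Comp. 74 (2005).
14. R. T. Powers, E. Størmer, Free states of the canonical anticommutation relations. Comm. Math. Phys. 16 (1970).
15. H. Qiu, Error estimates of deep learning methods for the nonstationary Magneto-hydrodynamics equations. arXiv preprint (March 2023).
16. M. Raviola, B. Peherstorfer, Dirac–Frenkel dynamics with inertia for nonlinearly parametrized solutions of evolution problems. arXiv:2606.24769.
17. P.-A. Raviart, An analysis of particle methods. In: Numerical Methods in Fluid Dynamics, Lecture Notes in Math. 1127, Springer (1985).
18. M. Sermange, R. Temam, Some mathematical questions related to the MHD equations. Comm. Pure Appl. Math. 36 (1983).
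19. H. Wendland, Scattered Data Approximation. Cambridge University Press (2005).
20. H. Zhang, Y. Chen, E. Vanden-Eijnden, B. Peherstorfer, Sequential-in-time training of nonlinear parametrizations for solving time-dependent partial differential equations. arXiv:2404.01145.
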